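# How Much of a Model Does Control Need? An Internal Model Principle for Data-driven LQR

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what an algorithm must store in order to learn the linear quadratic regulator (LQR) of an unknown controllable plant with $n$ states and $m$ inputs. The weights are positive definite, the data are noise-free, and the algorithm is any smooth dynamical system. We require that, locally and given enough samples, its gain error becomes an arbitrarily small fraction of the error in its initial guess of the plant.

If the algorithm stays at rest once it is correctly tuned, its state has dimension at least $n(n+1)/2+nm$. A direct, value-based method attains this bound. For $n\ge4$ and $m\ge2$, the tuned state of every such algorithm of minimal dimension is the optimal Q-function, up to a local change of coordinates.

If the algorithm has arbitrary internal dynamics but works on transitions that need not form a trajectory, its dimension is at least $\lfloor n/4\rfloor^2$. Neither bound depends on the number of samples.

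Without both restrictions, the quadratic barrier disappears. For generic plants, one persistently excited trajectory yields the exact optimal gain with $O(nm^2)$ stored numbers and $O(n^2m)$ samples.

**Keywords:** Data-driven Control · Policy Iteration · Internal Model Principle · Fundamental Limitations

## 1 Introduction

Indirect data-driven control estimates the plant and then designs a controller. Direct control tries to skip the first step. Song and Iannelli [1, 2] compare the two for policy iteration on the LQR problem, treating each algorithm as a dynamical system, and ask whether models are needed for control.

A comparison of two algorithms cannot settle that question, because it concerns all algorithms. Their two schemes also share a notable feature. The gain has $nm$ entries, yet both schemes carry at least order $n^2$ variables: a model in one case and a value function in the other. This article determines when that overhead is necessary and, in the minimal case, what it represents.

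Earlier necessity results concern other objects. Polderman [3] and van Waarde et al. [4] show that, outside degenerate cases, optimal LQ control requires enough information to identify the plant. This constrains the data, or the limit of an estimator that is already present, but not the state of a general algorithm. Tu and Recht [5] prove statistical gaps for particular model-free methods. The internal model principle [6] and its version for time-varying optimization [7] force a copy of an exogenous signal generator. Richens et al. [8] extract a world model from an agent that can pursue many goals, whereas our cost is fixed. Grimm et al. [9] show that value-equivalent models suffice for planning. We prove a necessity and uniqueness statement for LQR.

Defining "model-free" through memory goes back to [10]. Lower bounds for parity learning and regression [11–13] trade bits against samples, and [14] computes the state dimension needed to reproduce ridge regression exactly. Our bounds count real state variables, prescribe no estimator, and allow any number of samples.

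We make four contributions:

1. the exact minimal state dimension of a learner with a rest point (Theorem 1);
2. uniqueness of the minimal internal model for $n\ge4$ and $m\ge2$ (Theorem 2);
3. a quadratic lower bound for learners with arbitrary internal dynamics that work on unconnected transitions (Theorem 3);
4. an exact single-trajectory learner for generic plants, with dimension linear in $n$ (Theorem 4).

Section 2 sets up the problem. Section 3 treats learners with a rest point, and Section 4 treats general learners. Section 5 returns to indirect and direct policy iteration, and Section 6 concludes. The proofs are in the appendices.

**Notation.** We write $p=n+m$ and use $|\cdot|$ for the Frobenius norm. Smooth means $C^\infty$. Gradients with respect to a matrix are matrices of the same size. The standard basis vectors are $\mathbf e_i$, and $\Omega$ always denotes a skew-symmetric $n\times n$ matrix. A $k$-plane is a $k$-dimensional linear subspace.

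## 2 Problem Setting and Preliminaries

### 2.1 The regulator and its Q-function

Consider the plant

$$x_{t+1}=Ax_t+Bu_t=\theta d_t,\qquad \theta=[A\ B]\in\mathbb R^{n\times p},\qquad d_t=\begin{bmatrix}x_t\\u_t\end{bmatrix},\tag{1}$$

with cost $\sum_t(x_t^\top Qx_t+u_t^\top Ru_t)$. The weights $Q,R\succ0$ are known, and $\theta$ is unknown.

For a $p\times p$ matrix $S\succ0$, partitioned like $d_t$, define

$$\mathsf K(S)=-S_{uu}^{-1}S_{ux},\qquad \mathsf P(S)=S_{xx}+S_{xu}\mathsf K(S).$$

For stabilizable $\theta$, the Riccati solution $P\succ0$, the optimal gain $K^*$ and the kernel $\mathcal Q$ of the optimal Q-function are uniquely determined by

$$\mathcal Q=\operatorname{diag}(Q,R)+\theta^\top P\theta,\qquad P=\mathsf P(\mathcal Q),\qquad K^*=\mathsf K(\mathcal Q).\tag{2}$$

They are analytic in $\theta$. We set

$$\Psi=\begin{bmatrix}I\\K^*\end{bmatrix},\qquad F=\theta\Psi,\qquad G=R+B^\top PB.$$

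The closed-loop matrix $F$ is Schur stable.

Let $\mathcal M$ be the manifold of matrices $\operatorname{diag}(Q,R)+S'$ with $S'\succeq0$ of rank $n$. Its dimension is

$$N^*:=np-\frac{n(n-1)}2=\frac{n(n+1)}2+nm .$$

**Lemma 1.** *Let $\theta$ be controllable.*

1. *There is a linear functional $\ell$ on gains such that the gradient $\Gamma$ of $\ell\circ K^*$ at $\theta$ has rank $n$.*
2. *$\ker D\mathcal Q(\theta)=\{\Omega P\theta\}$. Hence $\mathcal Q$ is a submersion into $\mathcal M$.*

The proof is in Appendix A.1. By the first part, errors in every direction of the successor state matter for the gain. By the second, the Q-function locally describes the plant up to rotations $\theta\mapsto U\theta$ with $U^\top PU=P$.

### 2.2 Learners as dynamical systems

A *learner of dimension $N$* is a system

$$z_{t+1}=f_t(z_t,d_t,y_t),\qquad \hat K_t=\kappa_t(z_t),\qquad z_0=\pi(\hat\theta_0),\qquad z_t\in\mathbb R^N,\tag{3}$$

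driven by transitions $(d_t,y_t)$ with $y_t=\theta d_t$. The map $\pi$ tunes the learner to an initial guess $\hat\theta_0$ of the plant. It may be constant.

All maps are smooth near the executions considered. Some regularity is necessary, since otherwise one real number could encode any amount of information. Only what is kept between samples is counted. Computation within a step, counters and step-size schedules are free.

An *experiment* is a sequence $\{d_t\}$ that depends smoothly on $(\hat\theta_0,\theta)$. One example is the closed-loop trajectory under $u_t=\hat K_tx_t+\eta_t$ with a given dither $\eta_t$.

**Definition 1 (Adaptivity).** The learner is *adaptive at $\bar\theta$* if, for every $\beta>0$, there are a time $T$ and an experiment such that

$$|\hat K_T-K^*(\theta)|\le\beta\,|\hat\theta_0-\theta|\tag{4}$$

for all $\hat\theta_0,\theta$ in a neighborhood of $\bar\theta$. The neighborhood may depend on $\beta$.

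No convergence rate is imposed. Any input-to-state stability estimate whose transient is linear in the initial error gives (4) when the disturbance is zero. The inequality does require exactness: a learner tuned to the true plant must return the optimal gain.

## 3 Learners with a Rest Point

### 3.1 Definition of the class

**Definition 2 (Rest point).** The learner *has a rest point* if

$$f_t(\pi(\theta),d,\theta d)=\pi(\theta)\tag{5}$$

for all $t$, all $\theta$ near $\bar\theta$, and all $d$ in an open set containing the data.

This holds for recursions driven by a residual that vanishes at the correct parameters, such as a prediction error or a Bellman error.

**Remark 1.** In this section $f_t$ may also depend on an uncounted auxiliary variable, such as a least-squares covariance matrix. The variable must depend smoothly on $(\hat\theta_0,\theta)$, and (5) must hold for all its values in an open set containing those that occur. The proofs are unchanged, because the derivative of $f_t$ in that variable vanishes at the rest point.

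A direct learner in this class is the residual-gradient form [17] of LQR Q-learning [18], restricted to $\mathcal M$.

**Algorithm 1 (Minimal direct learner).** Let $z\mapsto S(z)$ be a local parametrization of $\mathcal M$ near $\mathcal Q(\bar\theta)$. Set $\pi=S^{-1}\circ\mathcal Q$ and $\kappa=\mathsf K\circ S$. For each transition, compute

$$\delta(z,d,y)=d^\top\big(\operatorname{diag}(Q,R)-S(z)\big)d+y^\top\mathsf P(S(z))\,y$$

and update

$$z^+=z-\frac{\delta\,\nabla_z\delta}{1+|\nabla_z\delta|^2}.$$

### 3.2 The minimal internal model

**Theorem 1 (Minimal dimension).** *Let $\bar\theta$ be controllable.*

1. *Every learner that is adaptive at $\bar\theta$ and has a rest point satisfies*
$$N\ \ge\ \operatorname{rank}D\pi(\bar\theta)\ \ge\ \frac{n(n+1)}2+nm .$$
2. *Algorithm 1 has exactly this dimension. It has a rest point and is adaptive at $\bar\theta$ using a single trajectory.*

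The proof is in Appendix B.1. The rank inequality says more than the bound on $N$: the tuned state contains $N^*$ functionally independent quantities that describe the plant.

**Theorem 2 (Uniqueness).** *Let $n\ge4$, $m\ge2$, and let $\bar\theta$ be controllable. Suppose a learner of dimension $N^*$ is adaptive at $\bar\theta$ and has a rest point. Then there is a local diffeomorphism $h$ from $\mathcal M$ to $\mathbb R^{N^*}$ such that*

$$\pi(\theta)=h(\mathcal Q(\theta))\qquad\text{for all }\theta\text{ near }\bar\theta .$$

The proof is in Appendix B.2. The definition of a learner mentions neither dynamic programming nor quadratic forms. Minimality alone forces the tuned state to be the Q-function.

## 4 Learners with Arbitrary Internal Dynamics

A learner without a rest point can buffer data, run filters, or estimate one part of the plant and then reuse the memory for another. Whether this removes the quadratic barrier depends on the data.

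### 4.1 Unconnected transitions

**Definition 3 (Transition-based adaptivity).** The learner is *adaptive from transitions at $\bar\theta$* if, for every $\beta>0$, there are a time $T$ and a sequence $\bar{\mathbf d}\in(\mathbb R^p)^T$ such that (4) holds for all $(\hat\theta_0,\theta,\mathbf d)$ near $(\bar\theta,\bar\theta,\bar{\mathbf d})$.

The nominal sequence may be a trajectory. The learner must keep working when the sampled state–input pairs are moved slightly, so it cannot rely on one transition starting exactly where the previous one ended. Least-squares identification and off-policy least-squares policy iteration do not rely on this.

**Theorem 3.** *Let $\bar\theta$ be controllable. Every learner that is adaptive from transitions at $\bar\theta$ satisfies*

$$N\ge\lfloor n/4\rfloor^2 .$$

The proof is in Appendix C. It combines differential counting in the spirit of Abelson [15] with a growing-subspace argument inspired by Raz [11]. The main difficulty is that the tuned state may already contain arbitrary information about the plant, including $K^*$ itself. Algorithm 1 is adaptive from transitions, so the order $n^2$ is sharp for $m\le n$.

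### 4.2 A single trajectory

An input sequence is *persistently exciting of order $k$* if its block Hankel matrix with $k$ block rows has full row rank.

**Theorem 4.** *There are a learner with constant $\pi$ and $N=O(nm^2)$, and an open set of plants of full measure, with the following property. Suppose the plant is in this set and the data form one trajectory, divided into $4n$ episodes of length $2n(m+1)$. If the input is persistently exciting of order $2n$ in each episode, then*

$$\hat K_T=K^*(\theta)\qquad\text{at }T=8n^2(m+1).$$

*The learner's maps are smooth near every such execution.*

The algorithm and proof are in Appendix D. The learner keeps the transfer function of one state coordinate. It accesses the remaining $n\times n$ change of coordinates only through products, and applies its inverse by Wiedemann's method [19].

## 5 Comparison of Indirect and Direct Approaches

**Indirect policy iteration.** With one sample per episode, the scheme of [1, 2] has state $(\hat\theta,\hat K)$, together with the information matrix $H_t$ as an auxiliary variable. It has a rest point in the sense of Remark 1. It is adaptive under persistent data, because $\hat\theta_t-\theta=(\hat\theta_0-\theta)H_0H_t^{-1}$ and policy iteration converges quadratically. Its tuned state has rank $np$. By Theorem 1, exactly $n(n-1)/2$ of these dimensions can be saved by another learner with a rest point.

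**Direct policy iteration.** The direct scheme of [1] estimates $P$, $B^\top PA$ and $B^\top PB$, which at the optimum are equivalent to $\mathcal Q$. Its episodic implementation uses buffers and structured inputs, so it does not literally satisfy Definition 2 or 3. The object it learns is nevertheless the minimal one identified by Theorems 1 and 2.

**Policy-only methods.** A learner whose only state is the gain has $N=nm<N^*$. It therefore cannot both be adaptive and leave an optimal gain unchanged on all data. This does not rule out stochastic approximation with vanishing step sizes, which perturbs even an optimal gain and so need not satisfy (4).

For fixed $m$, the results give the following picture.

| Adaptive learners | Smallest state dimension |
|---|---|
| With a rest point | exactly $n(n+1)/2+nm$ |
| Arbitrary dynamics, unconnected transitions | $\Theta(n^2)$ |
| Arbitrary dynamics, one trajectory, generic plant | $O(n)$ |

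## 6 Conclusion

A smooth adaptive LQR learner with a rest point does not need the whole model, but it needs more than half of its degrees of freedom. For $n\ge4$ and $m\ge2$, its only minimal internal model is the Q-function. A subquadratic state is possible only if the learner gives up the rest point and also exploits the connection between successive transitions. Theorem 4 shows that doing both suffices for generic plants.

Three questions remain open: uniqueness outside the range $n\ge4$, $m\ge2$, the best constant in Theorem 3, and the number of samples needed by single-trajectory learners of linear dimension.

## Appendix A: Preliminary Results

### A.1 Proof of Lemma 1

The optimal gain satisfies

$$RK^*+B^\top PF=0,\qquad P=Q+K^{*\top}RK^*+F^\top PF.$$

Differentiating in the direction $\Delta=[\Delta_A\ \Delta_B]$ gives

$$\begin{aligned}-G\dot K&=\Delta_B^\top PF+B^\top P\Delta\Psi+B^\top\dot PF,\\ \dot P&=\sum_{k\ge0}(F^\top)^k\big(F^\top P\Delta\Psi+\Psi^\top\Delta^\top PF\big)F^k.\end{aligned}\tag{6}$$

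*Part 1.* Let $\ell(X)=-\operatorname{tr}(GXB)$, with $G$ and $B$ frozen at $\theta$. The Gramian $W_c=BB^\top+FW_cF^\top$ is positive definite by controllability. For $\Delta_B=0$, (6) gives

$$\begin{aligned}\ell(\dot K)&=\operatorname{tr}(P\Delta_ABB^\top)+\operatorname{tr}\big((F^\top P\Delta_A+\Delta_A^\top PF)FW_c\big)\\&=\operatorname{tr}\big(\Delta_A^\top P(I+F^2)W_c\big).\end{aligned}$$

The first $n$ columns of $\Gamma$ are therefore $P(I+F^2)W_c$. This matrix is invertible because $F$ is Schur stable.

*Part 2.* Controllability implies that $L=P\theta$ has rank $n$. If $\dot{\mathcal Q}=0$, then $\dot P=0$ by (2), so $\Delta^\top L+L^\top\Delta=0$. It follows that $\Delta$ vanishes on $\ker L$. Thus $\Delta=XL$ for some $X$, and the same identity makes $X$ skew-symmetric.

Conversely, $U_s=\exp(s\Omega P)$ satisfies $U_s^\top PU_s=P$. The same pair $(P,\mathcal Q)$ therefore solves (2) for $U_s\theta$, so $\Omega P\theta\in\ker D\mathcal Q$. The kernel has dimension $n(n-1)/2$, and hence $D\mathcal Q$ has rank $N^*$. ∎

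### A.2 A consequence of adaptivity

Take $\ell$ from Lemma 1 at $\bar\theta$, and write $\Gamma(\theta)=\nabla(\ell\circ K^*)(\theta)$. Choose $\beta$ with $\beta|\ell|<\sigma_n(\Gamma(\bar\theta))$, where $\sigma_n$ is the $n$-th singular value. Take the corresponding $T$ in (4).

Let $M$ be the gradient of $\ell(\hat K_T)$ with respect to $\theta$, with $\hat\theta_0$ held fixed, evaluated at $\hat\theta_0=\theta$. By (4), $|M-\Gamma(\theta)|\le\beta|\ell|$. Hence

$$\operatorname{rank}M=n\tag{7}$$

for all $\theta$ near $\bar\theta$. Under Definition 3, this also holds for all $\mathbf d$ near $\bar{\mathbf d}$.

### A.3 A lemma on spaces of matrices

The next lemma is a variant, in dual form, of Atkinson's theorem on spaces of matrices of bounded rank [16]. We give a direct proof.

For a subspace $\mathcal T\subset\mathbb R^{n\times p}$, write $\mathcal Td=\{\Delta d:\Delta\in\mathcal T\}$. Call $d$ *regular* if $\dim\mathcal Td$ is maximal. The regular vectors form an open dense set.

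**Lemma 2.** *Suppose that no nonzero vector belongs to $\mathcal Td$ for every regular $d$. Then $\dim\mathcal T\le n(n-1)/2$. If equality holds and $n\ge3$, then $\mathcal T=\{\Omega L\}$ for a fixed $L\in\mathbb R^{n\times p}$.*

*Proof.* The spaces $(\mathcal Td)^\perp$, with $d$ regular, span $\mathbb R^n$. Choose a basis $a_1,\dots,a_n$ with $a_i\perp\mathcal Td_i$ and $d_i$ regular.

Near $d_i$, extend $a_i$ to a smooth vector $a(d)\perp\mathcal Td$. Differentiating $a(d)^\top\Delta d=0$ shows that every $\Delta\in\mathcal T$ satisfies

$$a_i^\top\Delta d_i=0,\qquad\qquad \Delta d_i=0\ \Longrightarrow\ a_i^\top\Delta=0.\tag{8}$$

Suppose that $a_i^\top\Delta d_k=0$ for all $i>k$. Then $\Delta d_1=0$, so $a_1^\top\Delta=0$. This gives $\Delta d_2=0$, so $a_2^\top\Delta=0$. Continuing, we get $\Delta=0$. These $n(n-1)/2$ numbers thus determine $\Delta$, which proves the bound.

Now assume equality. The same numbers are then free coordinates on $\mathcal T$, for every ordering of the indices. We may assume $a_i=\mathbf e_i$, since left multiplication by an invertible matrix preserves the form $\{\Omega L\}$.

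For each pair $\{i,k\}$, put $k,i$ last in the ordering. Let $E^{ik}\in\mathcal T$ have $(i,k)$ as its only nonzero coordinate. By the induction above, row $l$ of $E^{ik}$ and the vector $E^{ik}d_l$ vanish for $l\notin\{i,k\}$.

View rows $i$ and $k$ of $E^{ik}$ as linear forms $\rho_{ik}$ and $\rho_{ki}$. Among $d_1,\dots,d_n$, the form $\rho_{ik}$ is nonzero exactly at $d_k$. Likewise, $\rho_{ki}$ is nonzero exactly at $d_i$: otherwise $E^{ik}d_i=0$, and (8) would make row $i$ vanish. The matrices $E^{ik}$ are therefore independent and form a basis of $\mathcal T$.

Take a regular $d$ at which none of these forms vanishes, and take $0\ne\alpha\perp\mathcal Td$. Then

$$\alpha_i\rho_{ik}(d)+\alpha_k\rho_{ki}(d)=0\qquad(i\ne k),\tag{9}$$

so every $\alpha_i$ is nonzero. Multiplying three of these relations gives, for distinct $i,k,l$, the polynomial identity

$$\rho_{ik}\rho_{kl}\rho_{li}=-\rho_{ki}\rho_{lk}\rho_{il}.$$

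The only factor on the right that is nonzero at $d_k$ is $\rho_{lk}$. By unique factorization, it is proportional to $\rho_{ik}$. Thus $\rho_{ik}=c_{ik}L_k$ for linear forms $L_k$ and constants $c_{ik}\neq0$.

Rescale $L_2,\dots,L_n$ so that $c_{1k}=-c_{k1}$, and let $L$ have rows $L_k$. Then (9) with $i=1$ gives $\alpha\propto Ld$. The remaining relations give $c_{ik}=-c_{ki}$. Hence $E^{ik}=c_{ik}(\mathbf e_i\mathbf e_k^\top-\mathbf e_k\mathbf e_i^\top)L$. ∎

## Appendix B: Learners with a Rest Point

### B.1 Proof of Theorem 1

*Part 1.* Fix any $\theta$ sufficiently near $\bar\theta$, and put $\mathcal T=\ker D\pi(\theta)$. Differentiating (5) in $d$, and in $\theta$ along $\mathcal T$, gives

$$\partial_df_t+(\partial_yf_t)\theta=0,\qquad (\partial_yf_t)\,\mathcal Td=\{0\},\tag{10}$$

with all derivatives evaluated at $(\pi(\theta),d,\theta d)$.

Suppose that some $v\ne0$ belongs to $\mathcal Td$ for every regular $d$. By (10), density and continuity, $(\partial_yf_t)v=0$ for every admissible $d$.

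Start the learner at $\pi(\theta)$ and run it on the plant $\theta+svg^\top$, where $g\in\mathbb R^p$ is arbitrary. At $s=0$ its state is constant. The derivatives with respect to $s$ satisfy $\dot z_0=0$ and

$$\dot z_{t+1}=(\partial_zf_t)\dot z_t+\big(\partial_df_t+(\partial_yf_t)\theta\big)\dot d_t+(\partial_yf_t)v\,g^\top d_t=(\partial_zf_t)\dot z_t .$$

Hence $\dot z_T=0$, and $v^\top Mg=0$ for every $g$. This contradicts (7).

Lemma 2 therefore applies to $\mathcal T$. It gives $\operatorname{rank}D\pi(\theta)\ge np-n(n-1)/2=N^*$.

*Part 2.* By (2), $\delta(\pi(\theta),d,\theta d)=0$ for all $d$, so (5) holds. At the rest point, the derivative of the update in $z$ is

$$I-\frac{\phi\phi^\top}{1+|\phi|^2},\qquad\phi=\nabla_z\delta.\tag{11}$$

A variation $\zeta$ of $z$ induces a variation $\dot S$ of $S$ and a variation $\Psi^\top\dot S\Psi$ of $\mathsf P(S)$. Therefore

$$\phi^\top\zeta=d^\top\big[(\Psi\theta)^\top\dot S(\Psi\theta)-\dot S\big]d .$$

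The nonzero eigenvalues of $\Psi\theta$ are those of $F$. The bracket is thus nonzero whenever $\zeta\ne0$.

By controllability, $\bar\theta$ has a periodic trajectory whose matrices $d_td_t^\top$ span the symmetric matrices. Each factor (11) is nonexpansive, and it preserves $|\zeta|$ only if $\phi^\top\zeta=0$, in which case it fixes $\zeta$. The product over one period is consequently a strict contraction.

Given $\varepsilon>0$, choose $T$ so that the product up to time $T$ has operator norm below $\varepsilon$. For nearby plants and data, the map $z_0\mapsto z_T$ is locally $\varepsilon$-Lipschitz and fixes $\pi(\theta)$. Thus

$$|\hat K_T-K^*(\theta)|\le C\varepsilon|\hat\theta_0-\theta|,$$

with $C$ independent of $T$. This verifies Definition 3. Applying the same inputs to nearby plants verifies Definition 1 on a single trajectory. ∎

### B.2 Proof of Theorem 2

Since $N=N^*$, Appendix B.1 shows that $\pi$ is a submersion near $\bar\theta$. It also shows that $\ker D\pi(\theta)$ attains equality in Lemma 2. Hence $\ker D\pi(\theta)=\{\Omega L\}$ for some $L\neq0$ depending on $\theta$.

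Equations (4) and (5) give $\kappa_T\circ\pi=K^*$. Therefore $DK^*(\theta)[\Omega L]=0$ for all $\Omega$. We show that this forces $L\propto P\theta$.

**Step 1: reduction to generic plants.** Let $b^1,b^2$ be the first two columns of $B$. Call $\theta$ generic if $F$ has distinct nonzero eigenvalues and

$$\operatorname{rank}[b^1,b^2,Fb^1,Fb^2]=4.$$

These are analytic nonvanishing conditions. The set of stabilizable plants is connected, being the image of $(F,B,K)\mapsto[F-BK\ \ B]$ with $F$ Schur stable. Generic plants are thus dense as soon as one exists.

For an example, take $A$ diagonal with distinct entries in $(0,1)$. Take $b^1=\epsilon\mathbf 1$, $b^2=\epsilon A^2\mathbf 1$, and the other columns zero. As $\epsilon\to0$ we have $F\to A$, and the rank condition follows from the Vandermonde determinant.

**Step 2: identification of $L$.** Let $\theta$ be generic and controllable. Put

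$$C=P^{-1}L\Psi,\qquad E=P^{-1}L\begin{bmatrix}0\\I\end{bmatrix}.$$

The matrices $P\Omega P$ range over all skew-symmetric matrices. Hence (6) gives $\dot K=0$ whenever $P\Delta\Psi=\Omega C$ and $P\Delta_B=\Omega E$.

Let $Fw=\lambda w$ and $v\in\mathbb C^m$, and set $c=(I-\lambda F)^{-1}Bv$. Multiply the first line of (6) by $v^\top$ on the left and by $w$ on the right, without conjugation. Summing the series and using $c=Bv+\lambda Fc$ gives

$$c^\top\Omega Cw+w^\top\Omega(\lambda Ev+\lambda^2Cc)=0\qquad\text{for all }\Omega.$$

Equivalently,

$$c\wedge Cw+w\wedge(\lambda Ev+\lambda^2Cc)=0.\tag{12}$$

The rank condition makes $w,b^1,b^2$ independent. Applying $(I-\lambda F)^{-1}$ shows that $w$ and the two vectors $c$ obtained from $v=\mathbf e_1,\mathbf e_2$ are independent. By (12), $w\wedge c\wedge Cw=0$ for both vectors. It follows that $Cw$ is a multiple of $w$.

In an eigenbasis we can therefore write $F=\operatorname{diag}(\lambda_i)$ and $C=\operatorname{diag}(\alpha_i)$. By controllability, all coordinates $(Bv)_i$ are nonzero for a dense set of $v$. For such $v$, put $s_i=(Ev)_i/(Bv)_i$.

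For the $k$-th eigenvector, (12) says that $\lambda_kEv+\lambda_k^2Cc-\alpha_kc$ is a multiple of that eigenvector. Its $i$-th coordinate gives

$$\frac{\alpha_k}{\lambda_k}=s_i+\lambda_k(\alpha_i-s_i\lambda_i)\qquad(i\ne k).$$

For each $i$, the right side is an affine function of $\lambda_k$. Since $n\ge4$, any two of these functions agree at two distinct points. Thus $s_i=s$ and $\alpha_i-s\lambda_i=\gamma$ do not depend on $i$.

Substituting back gives $\gamma=\gamma\lambda_k^2$, so $\gamma=0$. Hence $C=sF$, which also shows that $s$ does not depend on $v$. Then $E=sB$, and so $L=sP\theta$.

**Step 3: conclusion.** By Lemma 1, $\ker D\pi=\ker D\mathcal Q$ on a dense subset of a neighborhood of $\bar\theta$. Both maps are submersions, so their kernels vary continuously and agree on the whole neighborhood. Two submersions with the same kernels differ locally by a diffeomorphism of their targets. ∎

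## Appendix C: Proof of Theorem 3

For a smoothly moving subspace $W\subset\mathbb R^q$, let $\dot W:W\to\mathbb R^q/W$ send $w$ to $\dot w\bmod W$, where $w$ is extended to any smooth section. These maps form the tangent space of the Grassmannian. We will use the fact that an analytic full-rank condition on a Grassmannian holds on an open dense set if it holds anywhere.

For a space $\mathcal D$ of matrices with $q$ columns, call a plane $\Lambda\subset\mathbb R^q$ *clean* if no nonzero element of $\mathcal D$ has all its rows in $\Lambda$. Cleanliness is such a full-rank condition.

### C.1 A reduction lemma

**Lemma 3.** *Let $1\le j\le n/4$, and let $\mathcal D\subset\mathbb R^{n\times p}$ have dimension at most $j^2$. There are $r<j$ and full-row-rank matrices $U\in\mathbb R^{(n-r)\times n}$ and $V\in\mathbb R^{(p-r)\times p}$ such that $U\mathcal DV^\top$ has a clean $2j$-plane.*

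*Proof.* Suppose the current space, still called $\mathcal D$, has $q$ columns and no clean $2j$-plane. On some open set of $2j$-planes $\Lambda$, the elements of $\mathcal D$ with rows in $\Lambda$ form a space of constant positive dimension. After shrinking this set, we can choose a smooth element $X(\Lambda)$ of constant rank $k\ge1$. Factor it smoothly as $X=CD^\top$, where $C$ and $D$ have $k$ independent columns.

The columns of $D$ lie in $\Lambda$. As $\dot\Lambda$ varies at a fixed point, $\dot D\bmod\Lambda=\dot\Lambda D$ fills a space of dimension $k(q-2j)$.

At that point, choose surjections $U_1,V_1$ with $\ker U_1=\operatorname{im}C$ and $\ker V_1=\operatorname{im}D\subset\Lambda$. The matrices

$$\dot XV_1^\top=C(V_1\dot D)^\top$$

lie in $\mathcal DV_1^\top$. They span at least $k(q-2j)$ dimensions, and $U_1$ annihilates them. Thus

$$\dim(U_1\mathcal DV_1^\top)\le\dim\mathcal D-k(q-2j).$$

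Repeat this step, and let $r$ be the sum of the values of $k$ so far. While $r<j$, we have $q-2j=p-r-2j>j$. After each step the total loss of dimension therefore exceeds $jr$. It is at most $j^2$, so $r<j$ persists. Since $r$ increases at each step, the process stops. ∎

### C.2 The lower bound

Put $j=\lfloor n/4\rfloor$ and suppose that $N<j^2$.

**Step 1: information about the plant in the state.** Write $Z_t(\hat\theta_0,\theta,\mathbf d)$ for the learner's state, and $z_t(\theta,\mathbf d)=Z_t(\theta,\theta,\mathbf d)$. Restrict to a nonempty open set of $(\theta,\mathbf d)$ on which (4) and (7) hold and every $\partial_{\mathbf d}z_t$, $t\le T$, has constant rank. Fix a value of $\theta$ occurring in this set.

Let $\mathcal D$ be the span of $\Gamma(\theta)$ and the gradients at $\theta$ of the components of $\pi$. Then $\dim\mathcal D\le N+1\le j^2$. Define

$$\mathcal R_t=\operatorname{im}\partial_{\mathbf d}z_t,\qquad M_{t,\lambda}=\nabla_\theta(\lambda^\top Z_t)\big|_{\hat\theta_0=\theta},\qquad\mathcal S_t=\{M_{t,\lambda}:\lambda\perp\mathcal R_t\}.$$

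These objects depend on the data only through $d_0,\dots,d_{t-1}$, and $\mathcal S_0=\{0\}$. They have three properties.

(a) *$\mathcal S_{t+1}\subset\mathcal S_t+\mathbb R^nd_t^\top$.*

If $\lambda\perp\mathcal R_{t+1}$, then $\lambda'=(\partial_zf_t)^\top\lambda$ is orthogonal to $\mathcal R_t$, because $(\partial_zf_t)\mathcal R_t\subset\mathcal R_{t+1}$. The chain rule gives

$$M_{t+1,\lambda}=M_{t,\lambda'}+(\partial_yf_t)^\top\lambda\,d_t^\top .$$

(b) *$M\in\mathcal S_T\cap\mathcal D$.*

By (4), $\ell(\kappa_T(z_T))=\ell(K^*(\theta))$. Differentiating in $\mathbf d$ gives $\nabla(\ell\circ\kappa_T)\perp\mathcal R_T$, so $M\in\mathcal S_T$. Differentiating in $\theta$ shows that $\Gamma-M$ is a combination of gradients of components of $\pi$.

(c) *Along a short curve $\mathbf d(s)$ on which $z_t$ is constant, $\mathcal R_t$ is constant and $\frac{d}{ds}M_{t,\lambda}\in\mathcal D$ for each fixed $\lambda\perp\mathcal R_t$.*

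By the constant rank theorem, the local image of $(\theta,\mathbf d)\mapsto(\theta,z_t)$ is a manifold. Its tangent space is

$$\{(\Delta,\ \partial_\theta z_t[\Delta]+\xi):\ \Delta\in\mathbb R^{n\times p},\ \xi\in\mathcal R_t\},$$

and this space depends only on the image point. Hence $\mathcal R_t$ and $\nabla_\theta(\lambda^\top z_t)$ are constant along the curve. The latter differs from $M_{t,\lambda}$ by an element of $\mathcal D$.

**Step 2: a growing subspace.** Apply Lemma 3 to $\mathcal D$. Write $\bar X=UXV^\top$ and $q=p-r$. From now on, "clean" refers to $\bar{\mathcal D}$. By (7), $\operatorname{rank}\bar M\ge n-2r>0$.

Let $W_t\subset\mathbb R^q$ be the span of all rows of all matrices in $\bar{\mathcal S}_t$. By (a),

$$W_0=\{0\},\qquad W_{t+1}\subset W_t+\mathbb R\,Vd_t .$$

Shrink the open set of data so that each $W_t$ has constant dimension and is therefore smooth. Let $t_1$ be the first time at which $\dim W_t=j$, or $t_1=T$ if there is none. Then $\dim W_t<j$ for $t<t_1$.

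Call $(\mathbf d,\Lambda)$ *good at time $t$* if $\Lambda$ is a $j$-plane containing $W_t(\mathbf d)$ and the linear map

$$\dot{\mathbf d}\ \longmapsto\ \dot W_t\bmod\Lambda\ \in\ \operatorname{Hom}(W_t,\mathbb R^q/\Lambda)\tag{13}$$

is onto. We claim that a good pair exists at every $t\le t_1$.

This is trivial at $t=0$. Suppose $(\mathbf d,\Lambda)$ is good at time $t<t_1$. For this $\mathbf d$, the good planes are dense among the $j$-planes containing $W_t$.

Since $\dim W_t<j$, some $j$-plane contains both $W_t$ and $Vd_t$. Choose a good $\Lambda$ close to it. Then move $d_t$ slightly so that $Vd_t\in\Lambda\setminus W_t$. This changes neither $W_t$ nor the map (13).

The variation $\dot d_t$ is free, so the analogue of (13) for $W_t+\mathbb R\,Vd_t$ is onto. Restricting these maps to the subspace $W_{t+1}$ gives (13) at time $t+1$, which is therefore onto as well. This proves the claim.

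**Step 3: contradiction.** Set $t=t_1$ and consider the manifold of pairs $(\mathbf d,\Lambda)$ with $W_t(\mathbf d)\subset\Lambda$. Its tangent space is given by

$$\dot\Lambda|_{W_t}=\dot W_t\bmod\Lambda .$$

At a good pair, the projection to $\Lambda$ is thus a submersion. Goodness is an open condition, and the $j$-planes contained in a clean $2j$-plane are dense. We can therefore choose a good pair with

$$W_t\subset\Lambda\subset\Lambda',\qquad\Lambda'\text{ a clean }2j\text{-plane}.$$

If $t=T$, then by (b) the nonzero matrix $\bar M\in\bar{\mathcal D}$ has all its rows in $\Lambda'$. This is impossible.

Otherwise $W_t=\Lambda$. By (13), variations of the data realize every element of $\operatorname{Hom}(W_t,\Lambda'/W_t)$, a space of dimension $j^2$. The condition $\dot z_t=0$ imposes at most $N<j^2$ linear constraints. Hence some variation satisfies

$$\dot z_t=0,\qquad 0\ne\dot W_t\in\operatorname{Hom}(W_t,\Lambda'/W_t).$$

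By the constant rank theorem, it is tangent to a curve on which $z_t$ is constant. For each $\lambda\perp\mathcal R_t$, the derivative of $\bar M_{t,\lambda}$ along this curve lies in $\bar{\mathcal D}$ by (c). Its rows lie in $\Lambda'$ by the choice of $\dot W_t$. Since $\Lambda'$ is clean, this derivative is zero.

The rows of the matrices $\bar M_{t,\lambda}$ span $W_t$, so $\dot W_t=0$. This is a contradiction, and $N\ge j^2$. ∎

## Appendix D: Proof of Theorem 4

We use the following result [20, Corollary 2]. Suppose $(A,B)$ is controllable and $u_0,\dots,u_{\tau-1}$ is persistently exciting of order $2n$. Then the vectors $(x_t,u_t,\dots,u_{t+n-1})$, $0\le t\le\tau-n$, span $\mathbb R^{n+nm}$.

Let $O$ be the observability matrix of $(\mathbf e_1^\top,A)$. When it is invertible, put

$$X=O^{-1},\qquad\tilde x_t=Ox_t,\qquad\tilde\theta=[OAX\ \ OB].$$

The matrix $OAX$ is a companion matrix, so $\tilde\theta$ has only $n+nm$ free entries. In these coordinates, the state weight is $X^\top QX$ and the optimal gain is $\tilde K=K^*X$.

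**Compressing the cost.** Consider the subspace

$$\mathcal N=\{\tilde\theta^\top Y\tilde\theta-\operatorname{diag}(Y,0):Y=Y^\top\}$$

of symmetric $p\times p$ matrices. If the element indexed by $Y$ is zero, then $\tilde x^\top Y\tilde x$ is constant along all trajectories, and controllability gives $Y=0$. Thus $\mathcal N$ has codimension $nm+m(m+1)/2$.

Adding the element indexed by $Y$ to the stage cost changes the total cost of every stabilizing gain by the same amount, $-\tilde x_0^\top Y\tilde x_0$. By this classical invariance, $\tilde K$ depends only on $\tilde\theta$ and on the class of $\operatorname{diag}(X^\top QX,R)$ modulo $\mathcal N$. The dependence is smooth, because nearby classes have smoothly chosen positive definite representatives.

We store the class in a fixed coordinate subspace, chosen to be complementary to $\mathcal N$ for at least one controllable $\tilde\theta$.

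**The set of plants.** We require that:

- the plant is controllable and $O$ is invertible;
- the fixed coordinate subspace is complementary to $\mathcal N$;
- the Hankel matrix $(h_{i+k})_{0\le i,k<n}$ is invertible, where $h_k=\mathbf e_n^\top X^k\mathbf e_1$.

Each requirement is a rational nonvanishing condition that holds somewhere. For the last one, take $O$ to be the identity plus the lower shift, and $A=O^{-1}\tilde AO$ with $\tilde A$ a companion matrix. Then $(O,\mathbf e_1)$ is controllable and $(\mathbf e_n^\top,O)$ is observable, and the same holds for $X$. The requirements therefore define an open set of full measure.

**Algorithm 2 (Single-trajectory learner).**

1. *Identify one output.* During the first episode, record only $u_t$ and $s_t=\mathbf e_1^\top x_t$. Regress $s_{t+n}$ on $(s_t,\dots,s_{t+n-1},u_t,\dots,u_{t+n-1})$. This regressor is an invertible linear function of $(x_t,u_t,\dots,u_{t+n-1})$, so the regression has full rank and is exact. It gives the characteristic polynomial of $A$ and the Markov parameters $\mathbf e_1^\top A^kB$, and hence $\tilde\theta$.

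2. *Use each later episode as a multiplication by $X$.* Given a stored matrix $C$ with at most $m$ rows, record $u_t$, $s_t$ and $Cx_t$. Recover $\tilde x_t$ from
$$s_{t+i}=(\tilde x_t)_{i+1}+\sum_{k<i}\mathbf e_1^\top A^{i-1-k}Bu_{t+k},\qquad0\le i<n.$$
The recovered states span $\mathbb R^n$. Regressing $Cx_t$ on $\tilde x_t$ therefore returns $CX$.

3. *Accumulate the cost.* Start from the class of $\operatorname{diag}(0,R)$. For each row $c$ of $Q^{1/2}$, compute $cX$ and add the class of $\operatorname{diag}((cX)^\top cX,0)$. After these $n$ episodes, compute $\tilde K$.

4. *Find the characteristic polynomial of $X$.* Starting from $\mathbf e_n^\top$, use $2n-1$ multiplications to obtain $h_0,\dots,h_{2n-1}$. The coefficients $\chi_0,\dots,\chi_{n-1}$ of the polynomial are the unique solution of
$$h_{i+n}+\sum_{k<n}\chi_kh_{i+k}=0,\qquad0\le i<n.$$

5. *Return to the measured coordinates.* By the Cayley–Hamilton theorem,
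$$K^*=\tilde KX^{-1}=-\chi_0^{-1}\tilde K\big(X^{n-1}+\chi_{n-1}X^{n-2}+\dots+\chi_1I\big).$$
Evaluate this by Horner's rule with $n-1$ multiplications, and keep the result.

The algorithm uses $4n-1$ episodes. Its buffer holds at most $2m+1$ signals over $O(nm)$ time steps. Apart from the buffer, it keeps $\tilde\theta$, one cost class, $O(n)$ scalars and a bounded number of $m\times n$ matrices. Thus $N=O(nm^2)$.

Every operation is arithmetic, a full-rank least-squares solve, or the smooth map producing $\tilde K$. The learner is therefore smooth near each admissible execution. ∎

## References

[1] B. Song and A. Iannelli, "Do we need models for control? A system theoretic study of data-driven policy iteration," poster, University of Stuttgart.

[2] B. Song and A. Iannelli, "The role of identification in data-driven policy iteration: A system theoretic study," arXiv:2401.06721, 2024.

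[3] J. W. Polderman, "On the necessity of identifying the true parameter in adaptive LQ control," *Systems & Control Letters*, 1986.

[4] H. J. van Waarde, J. Eising, H. L. Trentelman and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Transactions on Automatic Control*, 2020.

[5] S. Tu and B. Recht, "The gap between model-based and model-free methods on the linear quadratic regulator: An asymptotic viewpoint," *COLT*, 2019.

[6] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, 1976.

[7] G. Bianchin and B. Van Scoy, "The internal model principle of time-varying optimization," arXiv preprint, 2024.

[8] J. Richens et al., "General agents need world models," *ICML*, 2025.

[9] C. Grimm, A. Barreto, S. Singh and D. Silver, "The value equivalence principle for model-based reinforcement learning," *NeurIPS*, 2020.

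[10] A. L. Strehl, L. Li, E. Wiewiora, J. Langford and M. L. Littman, "PAC model-free reinforcement learning," *ICML*, 2006.

[11] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," *FOCS*, 2016.

[12] V. Sharan, A. Sidford and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," *STOC*, 2019.

[13] OpenAI, "Memory and precision in noiseless Gaussian regression," preprint, github.com/openai/math, 2026.

[14] R. Jenkinson Alvarez, "Prediction is not a sufficient memory state," arXiv:2610.13881, 2026.

[15] H. Abelson, "Lower bounds on information transfer in distributed computations," *Journal of the ACM*, 1980.

[16] M. D. Atkinson, "Primitive spaces of matrices of bounded rank. II," *Journal of the Australian Mathematical Society*, 1983.

[17] L. Baird, "Residual algorithms: Reinforcement learning with function approximation," *ICML*, 1995.

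[18] S. J. Bradtke, B. E. Ydstie and A. G. Barto, "Adaptive linear quadratic control using policy iteration," *American Control Conference*, 1994.

[19] D. H. Wiedemann, "Solving sparse linear equations over finite fields," *IEEE Transactions on Information Theory*, 1986.

[20] J. C. Willems, P. Rapisarda, I. Markovsky and B. L. M. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, 2005.
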